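# A Correlation Threshold for Learning in Exogenous Contextual MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted MDPs with exogenous i.i.d. contexts can be solved with offline and query-time sampling budgets that do not depend on the number of contexts. We determine how much temporal correlation this conclusion tolerates. Let the contexts follow an unknown Markov chain, let $S$ be the number of controlled states, and let $\rho$ be the maximal correlation between consecutive contexts. For a fixed number of actions, the threshold is $\rho=S^{-1/2}$, up to logarithmic factors. Below it, best-value estimation and best-policy extraction take polynomial time and polynomially many samples, even with unknown dynamics. At $\rho=S^{-1/2+c}$, they require $\exp(S^{\Omega(c)})$ samples per query, for any offline budget independent of the number of contexts. This lower bound holds with two actions, known rewards and dynamics, and a chain that is exactly stationary after two steps.

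Our upper bound uses a vector-valued correlation coefficient, which also settles two other regimes. When the horizon is of order $S$, the query cost is $\exp(\widetilde\Theta(t))$ under Dobrushin coefficient $1-1/t$, for $t\le S^{1/3}$. It is $\exp(S^{\Theta(\rho^2)})$ when dependence passes through arbitrarily many $\rho$-correlated bits.

## 1 Introduction

In statistics, weak dependence usually costs little. An average along a Markov chain behaves like an average of independent draws, with the sample size divided by the mixing time. Results are therefore often proved for independent data first, in the expectation that mixing will extend them.

We study this expectation in planning. Pla et al. (2026a) consider an agent that controls a finite state and observes an external context before each action. They count the samples drawn offline separately from those drawn at each decision. For i.i.d. contexts, they bound both budgets polynomially, independently of the number of contexts. Demand, prices and weather are correlated in time, and they leave this case open.

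Control changes the effect of dependence, because the controlled state remembers something about the previous context. It can record *which* feature of the next context happens to be predictable. A correlation that is negligible for every fixed feature can then decide the value of the problem. We identify when this happens.

### 1.1 Related work.

Pla et al. (2026a) reduce the i.i.d. problem to a Bellman equation on the controlled states by averaging out the context. With correlated contexts, that equation no longer closes. Maran et al. (2026) allow Markov contexts, with bounds that grow with their number. Pla et al. (2026b) treat multi-step lookahead, where the dependence has a known window structure. In linear bandits, which have no controlled state, mixing does make Markov contexts cheap (Buyukkalayci et al., 2026).

Sparse sampling (Kearns et al., 2002) handles any context chain, at a cost exponential in the effective horizon. For stopping, packing and convex problems, arbitrary dependence can be handled at a cost polynomial in the horizon but exponential in the inverse accuracy (Goldberg and Chen, 2018; Cetin et al., 2025; Zhang and Jaillet, 2025).

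The closest algorithm to ours is that of Belomestny (2026b). It combines a coarse table with a short recursion on the difference of two transition laws that are close in total variation. Our transition laws may be almost mutually singular, and we fit a separate correction at each depth. Inserting aggregate corrections between Bellman updates goes back to Bertsekas and Castañon (1989). Our evaluation routine follows the multilevel schemes of Beck et al. (2025) and Belomestny (2026a,b). Our coefficient is a variant of the vector-valued operator norms used by Mendel and Naor (2014).

The lower bound borrows the random-evaluation step of the sum-check protocol (Lund et al., 1992) and the secrecy of a single share (Shamir, 1979).

### 1.2 Contribution.

We introduce a correlation coefficient $\kappa_S$ that accounts for the memory of $S$ controlled states. If it is bounded away from one, search of logarithmic depth with learned corrections solves the problem (Theorem 1). We bound $\kappa_S$ under three notions of weak dependence (Proposition 1) and prove a lower bound for each (Theorem 2). Together, these results give the threshold $S^{-1/2}$ and the two rates in the abstract (Corollary 1). In particular, no bound that is independent of the number of contexts can be polynomial in the problem size and the mixing time.

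## 2 Setting and objectives

### 2.1 Exogenous contextual MDP with Markov contexts.

**Model.** The sets $\mathcal X,\mathcal A,\mathcal Z$ of controlled states, actions and contexts are finite. Write $S=|\mathcal X|$ and $A=|\mathcal A|\ge2$. The size of $\mathcal Z$ is arbitrary. Action $a$ at $(x,z)$ earns a known reward $r(x,a,z)\in[0,1]$ and leads to
$$(X',Z')\sim P(\cdot\mid x,a,z)\otimes K(z,\cdot).$$
The kernel $K$ has stationary law $\mu$. The discount factor is $\gamma\in[1/2,1)$, and $\beta=(1-\gamma)^{-1}$. Policies observe $(x,z)$, and $V^\pi,V^\star,Q^\star$ have their usual meanings. An oracle call returns one draw from $\mu$, from $K(z,\cdot)$, or from $P(\cdot\mid x,a,z)$, at arguments chosen by the learner.

**Weak dependence.** Let $Z\sim\mu$ and $Z'\sim K(Z,\cdot)$, and write $Kf(z)=\mathbb E[f(Z')\mid Z=z]$.

- The *Dobrushin coefficient* is $\theta=\max_{z,\tilde z}\mathrm{TV}(K(z,\cdot),K(\tilde z,\cdot))$.
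- The *maximal correlation* is the least $\rho$ such that $\operatorname{Var}_\mu(Kf)\le\rho^2\operatorname{Var}_\mu(f)$ for all real $f$.
- The chain has *bitwise correlation* $\rho$ if there is a Markov factorization $Z\to U\to W\to Z'$ in which $(U,W)$ consists of any number of independent pairs of uniform signs, each with correlation $\rho$.

An example of the last notion is a product of symmetric two-state chains. Its Dobrushin coefficient tends to one as the dimension grows.

### 2.2 Learning objectives

Following Pla et al. (2026a), an algorithm has complexity $(n_{\rm learn},m_{\rm query})$ if it makes at most $n_{\rm learn}$ calls offline and at most $m_{\rm query}$ calls per query $(x,z)$. Each query uses the offline output and fresh samples.

For best-value estimation (BVE), the answer is a number $\widehat V(x,z)$. We set $\operatorname{err}(x,z)=\mathbb E|\widehat V(x,z)-V^\star(x,z)|$, averaging over the query samples. For best-policy extraction (BPE), the answer is an action. The answers define a randomized stationary policy $\widehat\Pi$, and $\operatorname{err}(x,z)=V^\star(x,z)-V^{\widehat\Pi}(x,z)$.

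**Definition 1.** An algorithm is $(\varepsilon,\delta)$*-PAC* if, with probability at least $1-\delta$ over the offline phase,
$$\mathbb E_{Z\sim\mu}\max_x\operatorname{err}(x,Z)\le\varepsilon.$$
It is *uniformly PAC* if the same holds with a maximum over contexts in place of the expectation.

We average over $\mu$ because correlation gives little control over very rare contexts. Our lower bound also applies to the pointwise objectives of Pla et al. (2026a). We omit policy evaluation, which rollouts solve for every $K$. Throughout, $C$ and $c$ denote positive universal constants in bounds.

## 3 Learning with Weakly Correlated Contexts

### 3.1 Method

View a value function as a map $V:\mathcal Z\to\mathbb R^S$, with norm
$$\|V\|=\bigl(\mathbb E_{Z\sim\mu}|V(Z)|_\infty^2\bigr)^{1/2}.$$

**Definition 2.** The *vector correlation* $\kappa_S$ is the least number such that, for every $f:\mathcal Z\to\mathbb R^S$,
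$$\min_{c\in\mathbb R^S}\|Kf-c\|\le\kappa_S\|f\|.$$

Jensen's inequality and stationarity give $\|Kf\|\le\|f\|$, so $\kappa_S\le1$. The maximal correlation is $\kappa_1$, and i.i.d. contexts have $\kappa_S=0$.

For a correction $c\in[-\beta,\beta]^S$, define
$$(T_cV)(x,z)=\operatorname{clip}_{[0,\beta]}\max_a\Bigl\{r(x,a,z)+\gamma\,\mathbb E\bigl[V(X',Z')+c(X')\mid x,a,z\bigr]\Bigr\}.$$
On $[0,\beta]$-valued functions, $T=T_0$ is the Bellman operator. For all $F,G$,
$$|TF(z)-T_cG(z)|_\infty\le\gamma\,|K(F-G)(z)-c|_\infty. \tag{1}$$
Thus $T$ is a $\gamma$-contraction for $\|\cdot\|$. With a well-chosen correction, the distance shrinks by the factor $\kappa_S$, however long the horizon is.

A *search function of depth $k$* is a function $T_{c_k}\cdots T_{c_1}0$. We store its $k$ corrections and evaluate it by simulation. The cost of evaluation is exponential in $k$, so the algorithm must keep the depth logarithmic.

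### 3.2 Algorithm

Suppose that $\kappa_S\le e^{-1/\tau}$ for a known $\tau>0$. Set
$$\eta=\frac{\varepsilon}{10\beta^2},\qquad D=\Bigl\lceil\tau\log\frac\beta\eta\Bigr\rceil,\qquad J=\Bigl\lceil\beta\log\frac1\eta\Bigr\rceil,\qquad \xi=\frac{\eta}{5D},$$
and $N=\lceil C(\beta/\xi)^4(S\log(\beta/\xi)+\log(JD/\delta))\rceil$. Each pass below applies $D$ Bellman updates and compresses the result back to depth $D$.

**Algorithm 1 (offline phase).** Start from $F=0$ and repeat the following pass $J$ times.

1. Set $G_0=0$.
2. For $k=1,\dots,D$:
   - Draw $Z_1,\dots,Z_N\sim\mu$.
   - For $\phi=K(T^{k-1}F-G_{k-1})$, compute estimates $\widehat\phi_i$ of $\phi(Z_i)$, accurate to $\xi$ in every coordinate.
   - Find $c_k\in[-\beta,\beta]^S$ minimizing $(N^{-1}\sum_i|\widehat\phi_i-c|_\infty^2)^{1/2}$ to within $\xi$.
   - Set $G_k=T_{c_k}G_{k-1}$.
3. Replace $F$ by $G_D$.

After the last pass, return $\bar F=T^DF$.

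**Query mechanisms.** At $(x,z)$, estimate
$$Q_{\bar F}(x,a,z)=r(x,a,z)+\gamma\,\mathbb E[\bar F(X',Z')\mid x,a,z]$$
for all actions, to accuracy $\eta$ and with total failure probability $\eta/\beta$. Clip the estimates to $[0,\beta]$. Return their maximum for BVE and a maximizer for BPE.

### 3.3 Guarantees

**Theorem 1.** *Let $P,K,\mu$ be unknown, with $\kappa_S\le e^{-1/\tau}$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, the algorithm is $(\varepsilon,\delta)$-PAC for BVE and BPE with*
$$n_{\rm learn}\le S^2\log^2(2S/\delta)\,\Lambda,\qquad m_{\rm query}\le\Lambda,\qquad \Lambda=A^C(\beta/\varepsilon)^{C(1+\tau\log A)}.$$
*Its running time is polynomial in these bounds. If also $\theta\le e^{-1/\tau}$, it is uniformly PAC.*

*Proof sketch.* By (1), each fitted correction multiplies $\|T^kF-G_k\|$ by at most $\kappa_S$, up to estimation error. Hence $G_D$ is close to $T^DF$, and the passes perform approximate value iteration. Every function evaluated has depth at most $2D$, so multilevel sampling evaluates it at cost $A^{O(D)}$ times a fixed power of the inverse accuracy. Appendix B.1 gives the proof. ∎

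**Proposition 1.** *The vector correlation satisfies the following bounds.*

*(a) Dobrushin coefficient $\theta$ implies $\kappa_S\le\sqrt\theta$.*

*(b) Maximal correlation $\rho$ implies $\kappa_S\le\rho\sqrt S$.*

*(c) Bitwise correlation $\rho\in(0,1)$ implies $(1-\kappa_S)^{-1}\le C_\rho S^{4\rho^2/(1-\rho^2)}$. The constant $C_\rho$ depends only on $\rho$ and is bounded for $\rho\le1/2$.*

The proof is in Appendix B.2. Fix the number of actions. By (a), every fixed $\theta<1$ gives polynomial budgets with a guarantee at every context. By (c), every fixed $S$ and bitwise correlation $\rho<1$ give budgets polynomial in $\beta/\varepsilon$, in any dimension.

## 4 Lower Bounds for Rapidly Mixing Contexts

### 4.1 Hard instances

The controlled state holds a guess of a hidden element $u$ of a finite field. Over several steps, the agent also guesses a hidden slope $v$. The next context supplies a random $j\ne0$, and the quantity to guess becomes $u+jv$. A correct guess can be kept correct, whereas a wrong guess rarely becomes correct. After $R$ such rounds, a correct guess wins.

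One evaluation $u+jv$ reveals nothing about $u$. A planner must therefore solve two continuations in each round, which takes about $2^R$ samples.

This game requires each context to pass a secret to the next. We hide the secret in one of $k$ otherwise random slots, and store the index of that slot in the controlled state. This multiplies $S$ by $k$ and reduces the maximal correlation to $k^{-1/2}$.

### 4.2 Results and proof sketches

**Theorem 2.** *Let $R\ge3$ and $n$ be integers, let $\rho\in(0,1)$, and let $\beta\ge CR\log R$. For each row below, there is a family of MDPs with two actions, common known $P$ and $r$, uniform $\mu$, and $K^2(z,\cdot)=\mu$ for all $z$.*

| | Context chain | Controlled states |
|---|---|---|
| (a) | $\theta\le1-1/(CR\log R)$ | $S\le CR^3\log R$ |
| (b) | maximal correlation at most $\rho$ | $S\le C\rho^{-2}R^3\log R$ |
| (c) | bitwise correlation $\rho$ | $S\le R^{C/\rho^2}$ |

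*Any algorithm with $n_{\rm learn}\le n$ that is $(\beta/50,1/6)$-PAC for BVE or BPE on the family has*
$$m_{\rm query}\ge2^{R-2}.$$

*Proof sketch.* Randomly relabeling a large context space makes the offline samples irrelevant to the query. The query samples form a tree. We change the secret at its root and propagate the change without altering any observation. In each round, one choice of slope cancels the change in the largest subtree. The affected subtrees halve in size and vanish before the final test. Appendix A gives the proof. ∎

In (c), the pair of bits can be replaced by *any* dependent pair of finitely valued random variables, with an exponent depending on the pair (Remark 1). Consider a condition on consecutive contexts that is preserved by taking independent copies and by processing each context separately. It can guarantee polynomial budgets only if it forces independence.

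To compare the bounds, take $A=2$, $\beta=S$, $\varepsilon=1$ and $\delta=1/6$. For a class of chains, let $m^\star$ be the least query budget attainable with an offline budget independent of $|\mathcal Z|$.

**Corollary 1.** *The following hold for all sufficiently large $S$.*

*(a) Under $\theta\le1-1/t$, with $C\le t\le S^{1/3}$,*
$$ct/\log t\le\log m^\star\le Ct\log S.$$

*(b) Under maximal correlation at most $\rho$,*
$$m^\star\le S^C\ \text{ if }\rho^2S\le\tfrac12,\qquad \log m^\star\ge c(\rho^2S)^{0.3}\ \text{ if }\rho^2S\ge C.$$
*In particular, $m^\star$ is superpolynomial once $\rho\ge S^{-1/2}\log^2S$.*

*(c) Under a fixed bitwise correlation $\rho\in(0,1/2]$,*
$$S^{c\rho^2}\le\log m^\star\le S^{6\rho^2}.$$

*Proof.* The upper bounds follow from Theorem 1 and Proposition 1. For the lower bounds, apply Theorem 2 with $R=\lfloor ct/\log t\rfloor$, $R=\lfloor(\rho^2S)^{0.3}\rfloor$ and $R=\lfloor S^{\rho^2/C}\rfloor$, respectively. Add unused controlled states to reach exactly $S$. ∎

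## 5 Conclusion

Fast mixing does not extend the i.i.d. theory of exogenous contextual MDPs. A contraction that controls $S$ predictions at once does extend it. In terms of maximal correlation, the boundary lies at $S^{-1/2}$, up to logarithmic factors.

Several questions remain. Theorem 1 does not recover the sharp polynomial rates known for i.i.d. contexts. We have not determined the growth of the cost above the threshold in Corollary 1(b). Finally, our hard chains are not reversible, and their contexts are labels that the learner cannot split into coordinates. Reversibility or access to such coordinates may permit better bounds.

## References

- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization* 91.
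- D. Belomestny (2026a). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
- D. Belomestny (2026b). When does noise make optimal planning easier? arXiv:2612.32437.
- D. Bertsekas and D. Castañon (1989). Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control* 34.
- C. Borell (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.
- K. Buyukkalayci, O. Hanna and C. Fragouli (2026). Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530.
- S. Cetin, Y. Chen and D. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- D. Goldberg and Y. Chen (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.
- M. Kearns, Y. Mansour and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
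- C. Lund, L. Fortnow, H. Karloff and N. Nisan (1992). Algebraic methods for interactive proof systems. *Journal of the ACM* 39.
- D. Maran, D. Salaorni and M. Restelli (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
- M. Mendel and A. Naor (2014). Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS* 119.
- E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics* 154.
- C. Pla, H. Richard, M. Abeille and V. Perchet (2026a). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
- C. Pla, H. Richard, M. Abeille and V. Perchet (2026b). Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.
- A. Shamir (1979). How to share a secret. *Communications of the ACM* 22.
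- H. Witsenhausen (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28.
- J. Zhang and P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix A. Proofs: lower bounds

Let $q=2^\ell$ be the smallest power of two exceeding $100R$. Set $H=R\ell$ and $\mathbb G=\mathbb F_q^2$. Then $q=O(R)$ and $H=O(R\log R)$. Addition and subtraction coincide in $\mathbb G$.

### A.1 Passing a secret between contexts

A *link with $k$ slots* consists of finitely valued random vectors $U=(U_1,\dots,U_H)$ and $W=(W_1,\dots,W_H)$, together with three kinds of maps: a pointer $I(U_h)\in[k]$, a secret $\Sigma(U_h)\in\mathbb G$, and decoders $\widehat\Sigma_i(W_h)\in\mathbb G$ for $i\in[k]$. We require two properties for each $h$.

**(L1)** $\Pr\{\widehat\Sigma_{I(U_h)}(W_h)\ne\Sigma(U_h)\}\le1/(100H)$.

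**(L2)** The group $\mathbb G$ acts on the ranges of $U_h$ and $W_h$. Acting by $g$ fixes $I$ and adds $g$ to $\Sigma$ and to every $\widehat\Sigma_i$. Applying $g$ to both $U_h$ and $W_h$ preserves the law of $(U,W)$.

We use one link for each row of Theorem 2.

**Link (a).** Take $k=1$ and $U$ uniform on $\mathbb G^H$. With probability $1/(100H)$, let $W$ be an independent uniform vector. Otherwise let $W=U$. The secret and the decoder are the identity, and $\mathbb G$ acts by translation. Any two conditional laws of $W$ given $U$ have total variation distance at most $1-1/(100H)$.

**Link (b).** Take $k=\lceil\rho^{-2}\rceil$, and let the pairs $(U_h,W_h)$ be independent. The variable $W_h$ is uniform on $\mathbb G^k$, and $\widehat\Sigma_i(W_h)=W_{h,i}$. Let $U_h=(I,\Sigma)$, where $I$ is an independent uniform index and $\Sigma=W_{h,I}$. Decoding is exact, and translation gives (L2).

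The coordinates of $W_h$ are independent, so their centered conditional expectations are orthogonal. Hence
$$\operatorname{Var}\mathbb E[f(W_h)\mid U_h]=\frac1k\sum_{i=1}^k\operatorname{Var}\mathbb E[f(W_h)\mid W_{h,i}]\le\frac1k\operatorname{Var}f(W_h).$$
The maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). That of $(U,W)$ is therefore at most $\rho$.

**Link (c).** Again let the pairs be independent. Set
$$B=\lceil8\rho^{-2}\log(200Hq^2)\rceil,\qquad k=\lceil2^B\log(200H)\rceil.$$
The variable $U_h$ contains a uniform $\Sigma\in\mathbb G$ and, for each $(i,y)\in[k]\times\mathbb G$, a block of $B$ independent uniform signs. The variable $W_h$ contains a $\rho$-correlated copy of every sign, and an independent uniform default value in $\mathbb G$.

Let $I$ be the first $i$ for which block $(i,\Sigma)$ contains only $+1$. Set $I=1$ if there is none. Let $\widehat\Sigma_i$ be the unique $y$ for which the noisy block $(i,y)$ has mean at least $\rho/2$. If there is no unique such $y$, use the default value.

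The element $g$ acts by adding $g$ to $\Sigma$ and to the default value, and by moving each block $(i,y)$ to $(i,y+g)$. This gives (L2). Given $\Sigma$, the pointer does not depend on the blocks with $y\ne\Sigma$. Hoeffding's inequality therefore bounds the decoding error by
$$(1-2^{-B})^k+q^2e^{-B\rho^2/8}\le\frac1{100H}.$$
Here $k\le R^{C/\rho^2}$.

**Remark 1.** For any dependent pair $(U^0,W^0)$ of finitely valued variables, choose $u$ and $E$ with $\Pr(W^0\in E\mid U^0=u)>\Pr(W^0\in E)$. In link (c), point to a block containing only $u$. Decode by thresholding the frequency of $E$ halfway between these two probabilities. The same argument gives $B=O(\log R)$ and $k=R^{O(1)}$, with constants depending on the pair. The law $\mu$ need not be uniform in this case, and the proof below does not use uniformity.

### A.2 The family of MDPs

**Latent contexts.** Fix a link and a large integer $M$. A latent context consists of
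$$\omega=(W,U,b_0,\dots,b_H,j_1,\dots,j_H)$$
and a tag in $[M]$, where $b_h\in\{0,1\}$ and $j_h\in\mathbb F_q\setminus\{0\}$. To generate the next latent context, draw $W'$ from the link's conditional law given $U$. Independently, draw $U'$ from its marginal law and all other entries uniformly.

Under the stationary law, $W$ and $U$ are independent with their marginal laws. The chain reaches this law in exactly two steps. Consecutive contexts depend on each other only through $U\to W'$, so the chain satisfies the corresponding row of Theorem 2.

**Controlled dynamics.** Let $\alpha_1,\dots,\alpha_\ell$ be a basis of $\mathbb F_q$ over $\mathbb F_2$. Write $h=t\ell+s$, with round $t\in\{0,\dots,R-1\}$ and $s\in[\ell]$. Define $e_h=(0,\alpha_s)$ and
$$L_h(u,v)=\begin{cases}(u+j_hv,\,0),&s=1,\\(u,v),&s>1.\end{cases}$$
With the convention $\widehat\Sigma_i(W_0)=(b_0,0)$, define the offsets
$$o_{h,i}=\Sigma(U_h)+L_h\widehat\Sigma_i(W_{h-1})+b_he_h. \tag{2}$$

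The controlled states are the triples $(h,i,y)\in\{0,\dots,H\}\times[k]\times\mathbb G$ and two absorbing states, *win* and *lose*. The reward is one at *win* and zero elsewhere. The initial state is $x_0=(0,1,0)$. For $1\le h\le H$, action $a\in\{0,1\}$ causes the transition
$$(h-1,i,y)\longmapsto\bigl(h,\ I(U_h),\ L_hy+o_{h,i}+ae_h\bigr). \tag{3}$$
From $(H,i,y)$, the agent moves to *win* if $y=\widehat\Sigma_i(W_H)$, and to *lose* otherwise. Thus $S=(H+1)kq^2+2$, which gives the stated sizes. Winning from $x_0$ is worth $\lambda=\beta\gamma^{H+1}$. Since $\beta\ge2(H+1)$, we have $\lambda\ge\beta/2$.

**Labels.** The *signature* of a latent context is the list of all $I(U_h)$, $j_h$, $o_{h,i}$ and $\widehat\Sigma_i(W_H)$. It determines the controlled dynamics. Let $\mathcal Z$ be a copy of the latent space, whose elements we call labels. Each signature-preserving bijection from latent contexts to labels defines an instance. All instances share $P$ and $r$.

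### A.3 Values

**Lemma 1.** *Fix an instance and start from $(x_0,Z_0)$, with $Z_0\sim\mu$. Let $b_0,b_1$ be the first two latent bits of $Z_0$, and let $a_1$ be the first action.*

*(i) Some policy satisfies $\Pr(\text{lose and }b_0=0)\le0.01$.*

*(ii) Every policy satisfies $\Pr(\text{win and }(b_0,b_1)\ne(0,a_1))\le0.02$.*

*Proof.* Step $h$ uses context $Z_{h-1}$ and action $a_h$. In this proof, $U_h,b_h,L_h$ refer to that context. Define
$$d_0=(b_0,0),\qquad d_h=L_hd_{h-1}+(a_h+b_h)e_h.$$
By (L1), with probability at least $0.99$, each secret $\Sigma(U_h)$ is decoded correctly by $Z_h$ in slot $I(U_h)$. This event does not depend on the policy. On it, (2), (3) and induction show that the last component of the state after step $h$ is $\Sigma(U_h)+d_h$. The agent then wins exactly when $d_H=0$.

The policy $a_h=b_h$ is stationary, since the state contains $h$ and the context determines $b_h$. If $b_0=0$, it keeps $d_h=0$. This proves (i).

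For (ii), note that $(b_0,b_1)\ne(0,a_1)$ means $d_1\ne0$. Suppose that $d_{h-1}=(u,v)\ne0$, where $h=t\ell+s$.

- If $s>1$, then $v$ lies in the span of $\alpha_1,\dots,\alpha_{s-1}$. Hence $d_h\ne0$.
- If $s=1$, then $d_h=0$ requires $u+j_hv=0$. This has conditional probability at most $1/(q-1)$, because $j_h$ is fresh.

Thus $\Pr(d_1\ne0,\ d_H=0)\le R/(q-1)\le0.01$. Adding the probability of a decoding error proves (ii). ∎

### A.4 Indistinguishability

Draw the instance uniformly from the family and run the offline phase. Then draw $Z\sim\mu$ and answer the query $(x_0,Z)$ with at most $m$ calls. The *transcript* contains the algorithm's internal randomness, the query, and all its calls and responses. We ignore calls to the known kernel $P$.

**Lemma 2.** *Suppose that $m<2^{R-2}$ and that $M$ is sufficiently large in terms of $n$ and $R$. There is an event $\mathcal C$ of probability at least $0.998$ such that, conditionally on $\mathcal C$ and the transcript, the latent bits $(b_0,b_1)$ of $Z$ are uniform on $\{0,1\}^2$.*

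*Proof.* **Reduction to a tree.** At most $N_0=2(n+m)+1$ labels are submitted or received. Let $\mathcal C$ be the event that every sampled label, including $Z$, is new, and that distinct labels in the transcript have distinct latent tags.

A sampled context has a fresh uniform tag. A new label chosen by the algorithm has a latent context that is uniform among the unused ones with its signature. In both cases, an earlier tag is repeated with conditional probability at most $N_0/(M-N_0)$. Hence $\Pr(\mathcal C^c)\le N_0^2/(M-N_0)\le0.002$ for large $M$.

Fix a transcript compatible with $\mathcal C$. The calls to $K$ that descend from $Z$ form a tree with at most $m$ non-root nodes. Consider an assignment of latent contexts to all labels in the transcript, with the correct signatures and distinct tags. Its probability is the product of two factors:

- the stationary or transition probabilities of the sampled latent contexts;
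- the probability that the random bijection gives these latent contexts the observed labels.

The second factor depends only on the signatures. It therefore suffices to find, for each $(f_0,f_1)\in\{0,1\}^2$, a bijection of assignments that preserves tags, signatures and the first factor, and adds $(f_0,f_1)$ to the bits $(b_0,b_1)$ of the root.

**Changes that preserve signatures.** For each tree node $v$ at depth $h-1$, with $1\le h\le H$, we will choose a bit $f(v)$. Define
$$g(v)=L_h(v)\,g(\operatorname{parent}(v))+f(v)e_h, \tag{4}$$
where the first term is $(f_0,0)$ at the root. Add $f_0$ to the root's $b_0$. At each such node $v$, add $f(v)$ to $b_h(v)$. Also act by $g(v)$ on $U_h(v)$, and on $W_h(v')$ for every child $v'$ of $v$.

By (L2), these changes preserve the first factor. They leave the pointers and the $j_h$ unchanged. By (2) and (4), they preserve every offset. The remaining entries $\widehat\Sigma_i(W_H)$ of the signatures are preserved provided that $g$ vanishes at depth $H-1$.

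**Making the change vanish.** Call a node at depth $t\ell$ a *head of round $t$*. At a head $v$, the first term of (4) has the form $(u_v,0)$. Given a slope $w_v=\sum_sw_{v,s}\alpha_s$, set $f=w_{v,s}$ at every node $s-1$ generations below $v$, for $s\in[\ell]$. Each head $v'$ of the next round below $v$ then has
$$u_{v'}=u_v+j(v')\,w_v,$$
where $j(v')=j_{(t+1)\ell+1}(v')$ is nonzero and belongs to the signature of $v'$.

At the root, take $w_v=f_1\alpha_1$. At any other head $v$, find the next-round head $v^\ast$ below it with the largest subtree, and take $w_v=u_v/j(v^\ast)$. If there is no such head, take $w_v=0$. This choice makes $u_{v^\ast}=0$. If $u_v=0$, it makes $u_{v'}=0$ for all next-round heads $v'$ below $v$.

Now let $t\ge1$, and consider a head of round $t+1$ with $u\ne0$. It lies below a head of round $t$ with $u\ne0$, and it was not selected as the largest. Its subtree is therefore at most half as large as that of this ancestor.

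Subtrees of round-one heads have at most $m$ nodes. A head of round $R-1$ with $u\ne0$ would thus have a subtree of size at most $m/2^{R-2}<1$, which is impossible. Hence $g=0$ throughout the last round.

All choices depend only on the transcript, and every operation is invertible. This gives the required bijection. ∎

### A.5 Proof of Theorem 2

Suppose that $m_{\rm query}<2^{R-2}$. For BVE, clip the answer to $[0,\lambda]$, which cannot increase its error at $x_0$. For either task, the error at $x_0$ is then at most $\lambda$. The PAC guarantee implies
$$\mathbb E\operatorname{err}(x_0,Z)\le\beta/50+\lambda/6<0.21\lambda, \tag{5}$$
where the expectation also covers the instance and the offline phase. The pointwise objectives of Pla et al. (2026a) imply (5) as well.

**Best-value estimation.** Lemma 1 gives
$$\mathbb E\bigl|V^\star(x_0,Z)-\lambda\mathbf 1\{b_0=0\}\bigr|\le0.03\lambda.$$
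Lemma 2 gives
$$\mathbb E\bigl|\widehat V(x_0,Z)-\lambda\mathbf 1\{b_0=0\}\bigr|\ge0.998\,\lambda/2.$$
The expected error is at least $0.469\lambda$, which contradicts (5).

**Best-policy extraction.** Lemma 1(i) gives $\mathbb EV^\star(x_0,Z)\ge0.49\lambda$. By Lemma 2, the extracted first action satisfies $(b_0,b_1)=(0,a_1)$ with probability at most $0.252$. Lemma 1(ii) then gives $\mathbb EV^{\widehat\Pi}(x_0,Z)\le0.272\lambda$. The expected error is at least $0.218\lambda$, which again contradicts (5). ∎

## Appendix B. Proofs: upper bounds

### B.1 Proof of Theorem 1

**Lemma 3 (Evaluation).** *Let $F$ be a search function of depth $k$, and set $b=1152A^2$. For $\zeta\in(0,\beta]$ and $p\in(0,1)$, each of $KF(x,z)$ and $Q_F(x,a,z)$ can be estimated to accuracy $\zeta$, with failure probability $p$, using at most*
$$Cb^{k+1}(\beta/\zeta)^4\log(2/p)$$
*calls.*

*Proof.* Divide rewards, values and corrections by $\beta$, and write $F_i=T_{c_i}\cdots T_{c_1}0$. We construct estimators $Y_{i,l}(x,z)$ of $F_i(x,z)$ with root-mean-square error at most $2^{-l}$ and cost at most $b^i16^l-1$, at every $(x,z)$. Start with $Y_{0,l}=Y_{i,0}=0$.

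Suppose that the estimators for $F_i$ are available. Given a sampler for a pair $(X',Z')$ that costs at most two calls, and a vector $c\in[-1,1]^S$, define
$$\mathcal M=\frac1{n_0}\sum_{s=1}^{n_0}c(X'_{0,s})+\sum_{j=1}^{l+1}\frac1{n_j}\sum_{s=1}^{n_j}(Y_{i,j}-Y_{i,j-1})(X'_{j,s},Z'_{j,s}),\qquad n_j=18A\,8^{l+1-j}.$$
All summands are independent, and the two terms of a difference are evaluated at the same sampled pair.

The expectations telescope. As an estimator of $\mathbb E[c(X')+F_i(X',Z')]$, $\mathcal M$ therefore has bias at most $2^{-l-1}$. A summand at level $j$ has second moment at most $9\cdot4^{-j}$, so
$$\operatorname{Var}\mathcal M\le\sum_{j=0}^{l+1}\frac{9\cdot4^{-j}}{n_j}\le\frac{4^{-l}}{4A}.$$
The cost of $\mathcal M$ is at most
$$\sum_{j=0}^{l+1}2n_jb^i16^j<1152A\,b^i16^l.$$

To obtain $Y_{i+1,l}(x,z)$, form $\mathcal M_a$ for each action, using $c=c_{i+1}$ and the successor law of $(x,a,z)$. Return $\max_a\{r(x,a,z)+\gamma\mathcal M_a\}$, clipped to $[0,1]$. Its root-mean-square error is at most
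$$2^{-l-1}+\Bigl(\sum_a\operatorname{Var}\mathcal M_a\Bigr)^{1/2}\le2^{-l}.$$
Its cost is an integer smaller than $b^{i+1}16^l$. This completes the induction.

With $i=k$ and $c=0$, the estimator $\mathcal M$ gives either of the required expectations with root-mean-square error at most $2^{-l}$. Take $l=\lceil\log_2(2\beta/\zeta)\rceil$. By Markov's inequality, each run is accurate with probability at least $3/4$. The median of $O(\log(2/p))$ independent runs has the stated confidence. ∎

**Lemma 4 (Compression).** *Conditionally on its input $F$, a pass of Algorithm 1 satisfies $\|T^DF-G_D\|\le2\eta$ with probability at least $1-\delta/J$.*

*Proof.* Condition on everything before step $k$. The function $\phi$ takes values in $[-\beta,\beta]^S$, so $c\mapsto\|\phi-c\|$ has a global minimizer in this box.

For each $c$ in the box, $|\phi(Z)-c|_\infty^2\le4\beta^2$. Apply Hoeffding's inequality with deviation $\xi^2/9$ on a $\xi/3$-net of the box, of size at most $(1+6\beta/\xi)^S$. Taking square roots and using 1-Lipschitz continuity in $c$ gives
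$$\sup_{c\in[-\beta,\beta]^S}\Bigl|\Bigl(\frac1N\sum_i|\phi(Z_i)-c|_\infty^2\Bigr)^{1/2}-\|\phi-c\|\Bigr|\le\xi,$$
except with probability $\delta/(2JD)$.

The functions $T^{k-1}F$ and $G_{k-1}$ are search functions of depth at most $2D$. Lemma 3 estimates all $NS$ coordinates of the vectors $\phi(Z_i)$ to accuracy $\xi$, except with total probability $\delta/(2JD)$.

On these two events, the fitted objective is uniformly within $2\xi$ of $\|\phi-c\|$. Hence $\|\phi-c_k\|\le\min_c\|\phi-c\|+5\xi$. By (1) and Definition 2,
$$\|T^kF-G_k\|\le\kappa_S\|T^{k-1}F-G_{k-1}\|+\eta/D.$$
Since $\|F-G_0\|\le\beta$, a union bound and iteration give $\|T^DF-G_D\|\le\beta e^{-D/\tau}+\eta\le2\eta$. ∎

**Offline accuracy.** With probability at least $1-\delta$, all passes succeed. Each pass then replaces the error $e=\|F-V^\star\|$ by at most $\gamma e+2\eta$. The final $F$ satisfies
$$\|F-V^\star\|\le\gamma^J\beta+2\beta\eta\le3\beta\eta.$$
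Put $\Delta_0(z)=|F(z)-V^\star(z)|_\infty$ and $\Delta(z)=|\bar F(z)-V^\star(z)|_\infty$. Iterating (1) gives $\Delta\le K^D\Delta_0$, so $\mathbb E_\mu\Delta\le3\beta\eta$.

If $\theta\le e^{-1/\tau}$, then $\mathrm{TV}(K^D(z,\cdot),\mu)\le\theta^D\le\eta/\beta$. In that case, $\Delta(z)\le3\beta\eta+\eta\le4\beta\eta$ for every $z$.

**Query accuracy.** For every $x$, the estimates $\widehat Q_a$ at $(x,z)$ satisfy
$$\mathbb E\max_a|\widehat Q_a-Q^\star(x,a,z)|\le2\eta+K\Delta(z).$$
This bounds the BVE error. For BPE, the expected gap $V^\star-Q^\star$ of the chosen action is at most twice as large.

The bound does not depend on $x$, and the law of the contexts does not depend on the policy. The performance-difference identity therefore gives
$$\max_x\bigl(V^\star-V^{\widehat\Pi}\bigr)(x,z)\le\sum_{t\ge0}\gamma^t\bigl(4\eta+2K^{t+1}\Delta(z)\bigr).$$
Average over $\mu$, or take the maximum over $z$ when $\theta\le e^{-1/\tau}$. In both cases, both errors are at most
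$$\beta(4\eta+8\beta\eta)\le10\beta^2\eta=\varepsilon.$$

**Budgets.** The offline phase draws $JDN$ contexts and invokes Lemma 3 at most $2JDNS$ times, with accuracy $\xi/2$. A query invokes it $A$ times, with accuracy $\eta$. All depths are at most $2D$. Since $\beta/\varepsilon\ge2$,
$$b^{2D+1}\le A^C(\beta/\varepsilon)^{C\tau\log A},$$
and fixed powers of $J$, $D$ and $\beta/\xi$ are absorbed by $\Lambda$. This gives the stated budgets. Each fit is a convex quadratic program: minimize $\sum_it_i^2$ subject to $|\widehat\phi_i(x)-c(x)|\le t_i$ and $|c(x)|\le\beta$. The running time is therefore polynomial. ∎

### B.2 Proof of Proposition 1

Fix $f:\mathcal Z\to\mathbb R^S$, with coordinates $f_x$, and put $\Delta=|f|_\infty$.

**(a)** For any $z,\tilde z$, write $K(z,\cdot)-K(\tilde z,\cdot)=\nu-\tilde\nu$. Here $0\le\nu\le K(z,\cdot)$, $0\le\tilde\nu\le K(\tilde z,\cdot)$, and both measures have mass at most $\theta$. With $w=\sqrt{\theta K(\Delta^2)}$, the Cauchy–Schwarz inequality gives
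$$|Kf_x(z)-Kf_x(\tilde z)|\le\nu(\Delta)+\tilde\nu(\Delta)\le w(z)+w(\tilde z).$$
For fixed $x$, the intervals $[Kf_x(z)-w(z),\,Kf_x(z)+w(z)]$ intersect pairwise, so they share a point $c(x)$. Then $\|Kf-c\|^2\le\mathbb E_\mu w^2=\theta\|f\|^2$.

**(b)** With $c=\mathbb E_\mu f$,
$$\|Kf-c\|^2\le\sum_x\operatorname{Var}_\mu(Kf_x)\le\rho^2S\|f\|^2.$$

**(c)** Conditional expectations do not increase the norm. We may therefore assume that $\mathcal Z$ is a discrete cube with the uniform law, and that $K$ is the noise operator with correlation $\rho$. Its maximal correlation is $\rho$.

We use reverse hypercontractivity (Borell, 1982; see Mossel et al., 2006). It states that, for $g\ge0$ on the cube, $p\in(0,1)$ and $s>0$,
$$\|Kg\|_{-s}\ge\|g\|_p\qquad\text{whenever }\rho^2\le\frac{1-p}{1+s},$$
where $\|g\|_a=(\mathbb Eg^a)^{1/a}$. Take
$$p=\frac{1-\rho^2}2,\qquad s=\frac{1-\rho^2}{2\rho^2},\qquad t=2^{-1/p}(16S)^{-1/s}.$$
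If $0\le g\le1$ and $\mathbb Eg\ge1/2$, then $\|g\|_p\ge2^{-1/p}$. Markov's inequality gives
$$\Pr(Kg<t)\le t^s\,\mathbb E(Kg)^{-s}\le(2^{1/p}t)^s=\frac1{16S}. \tag{6}$$

Normalize $\|f\|=1$. Let $u$ and $\sigma$ be the mean and standard deviation of $\Delta$, so that $u^2+\sigma^2=1$.

If $\sigma\ge t/4$, take $c=0$. Then
$$\|Kf\|\le\|K\Delta\|_2\le\sqrt{u^2+\rho^2\sigma^2}\le1-\frac{(1-\rho^2)t^2}{32}.$$

If $\sigma<t/4$, clip each coordinate of $f$ to $[-u,u]$ and call the result $\tilde f$. Then $\|f-\tilde f\|\le\sigma$. Choose a sign $\chi_x$ with $\chi_x\mathbb E\tilde f_x\ge0$, and set $c(x)=\chi_xtu$.

Apply (6) to $g=(1+\chi_x\tilde f_x/u)/2$ for each $x$. Outside an event of probability at most $1/16$, every $\chi_xK\tilde f_x$ lies in $[(2t-1)u,\,u]$, and hence $|K\tilde f-c|_\infty\le(1-t)u$. On the exceptional event, this quantity is at most $(1+t)u$. Therefore
$$\|Kf-c\|\le(1-t)u+2tu\sqrt{1/16}+\sigma\le1-t/4.$$

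The two cases give $1-\kappa_S\ge(1-\rho^2)t^2/32$. Since $t^{-2}=2^{4/(1-\rho^2)}(16S)^{4\rho^2/(1-\rho^2)}$, this proves (c). ∎
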